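# On Perfect Classification of High Dimension, Low Sample Size Data by Breiman's Random Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two populations in $\mathbb R^D$ differ in their marginal distributions, generalized average distance classifiers can have vanishing error as $D\to\infty$. We study when Breiman's random forest does so, with bootstrap samples, $\sqrt D$ candidate coordinates per node and Gini trees grown to purity. We take $n\le D/2$ observations per class and continuous marginals, at least $D^{1/2+\epsilon}$ of which differ by a fixed Kolmogorov distance. Under a weak covariance condition, a sample size polylogarithmic in $D$ suffices. If the coordinates form independent blocks of bounded size, and enough of them have comparable tails in the two classes, then $n\ge C\log D$ suffices as the number of trees grows. When $n\log n=o(\sqrt D)$, this remains true after an adversary flips a small fixed fraction of the training labels. A large forest then fits every wrong label, and a single tree has error bounded away from zero. The order $\log D$ cannot be lowered. For two centered spherical Gaussian populations with different scales and $n_0\le n\le c\log D$, the forest asymptotically assigns every test point to the population with the smaller scale.

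## 1 INTRODUCTION

Suppose that we have $n$ independent observations from each of two distributions $F_1$ and $F_2$ on $\mathbb R^D$, and wish to classify a new point $\mathbf Z$. A classifier is called *perfect* if its misclassification probability tends to zero as $D\to\infty$. In high dimension, low sample size (HDLSS) settings, this property has mainly been studied for distance based methods.

Hall et al. (2005) found that such methods can send all test points to the less dispersed population. Chan and Hall (2009) removed this effect by a scale adjustment. Roy et al. (2020) combined the adjustment with a transformation of blockwise distances. Under moment and weak dependence conditions, their gSAVG classifier is perfect for fixed $n\ge2$ if the average energy distance between the block distributions stays positive (see also Roy et al., 2022).

Consider **Example 1** of Roy et al. (2020). Both populations are centered Gaussian with independent coordinates. Under $F_1$, half of the variances are $1$ and the rest are $1/2$. Under $F_2$, the two halves are interchanged. At $D=1000$, the usual average distance classifiers and support vector machines had error rates near $50\%$. The random forest (RF) of Breiman (2001) had an error rate of $1.28\%$. The authors suggested that it might be using low-dimensional partitions. This raises two questions. Does the marginal separation that makes gSAVG perfect also make RF perfect? If so, how many observations does RF need?

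Standard consistency results for greedy forests do not settle this. Scornet et al. (2015) treat subsampled forests in fixed dimension, while Chi et al. (2022) and Klusowski and Tian (2024) restrict the depth of the trees. Fully grown trees fit their training labels exactly. Wyner et al. (2017) argued that averaging makes this harmless. Arnould et al. (2023) proved it for median forests, whose splits ignore the labels, and gave numerical evidence for Breiman's forest. Chatterji and Long (2021) proved a result of this kind for the maximum margin linear classifier. A recent HDLSS study (arXiv:2612.41815) shows that noise coordinates can separate the training sample by chance. It deduces that a forest with a fixed number of trees fails under sparse signals.

In this article, we analyze the forest without modifying it. The main point is that the search over many coordinates, which causes overfitting, also limits the size of the trees. Under our assumptions, a node with label counts $a$ and $b$ is made pure in $O(1+\sqrt{ab}/\log D)$ splits, however its labels are assigned. The factor $1/\log D$ cancels the cost of choosing a coordinate at each split. This gives each tree a small error once $n\ge C\log D$, and voting removes the remaining error.

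Section 2 defines the classifier and gives an error bound under general dependence. Section 3 contains the main result, on logarithmic sample sizes and noisy labels. Section 4 shows that for smaller samples, RF can fail in the way described by Hall et al. (2005). Section 5 has some concluding remarks. Proofs are collected in the supplementary material that follows the references.

## 2 RANDOM FOREST CLASSIFIER

Let $\mathbf U_1,\dots,\mathbf U_N$ be the pooled training sample, where $N=2n$ and $4\le N\le D$. Throughout, the marginal distribution functions $F_{jd}$ ($j=1,2$ and $1\le d\le D$) are continuous. We allow up to $\eta N$ training labels to be flipped. The flipped set may depend on the whole training sample, but not on $\mathbf Z$ or on the randomness of the forest. Clean labels correspond to $\eta=0$.

Fix $0<\alpha<1$ and put $m=\lfloor D^\alpha\rfloor$. The usual default is $\alpha=1/2$. A tree is grown as follows.

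1. Draw $N$ observations with replacement. The *weight* $w_i$ is the number of times $\mathbf U_i$ is drawn. The *in-bag* points, those with $w_i\geq1$, form the root.
2. A node whose points all have the same label is *pure*. It becomes a leaf with that label.
3. At any other node, draw $m$ distinct candidate coordinates in random order. Among all cuts along them, take the one with the largest Gini gain, and place the threshold midway between the two adjacent values. Ties go to the first candidate, and then to the leftmost cut.

RF grows $M$ trees independently given the data, and takes a majority vote. We write $R_D$ for its misclassification probability with equal priors, counting a tied vote as an error. This probability is over the training sample, the forest and $\mathbf Z$, and refers to the true class of $\mathbf Z$. For one tree, $T$ is its number of splits and $e_j$ is the $F_j$-probability of the leaves not labeled $j$. Finally, $V(\mathbf z)$ is the conditional probability, given the labeled training sample, that a tree assigns $\mathbf z$ to class 1.

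At a node, let $a\ge b$ be the total weights of the majority and minority labels. Put $s=a+b$ and $r=b/s$. Suppose that a cut sends a fraction $x$ of the majority weight and a fraction $y$ of the minority weight to one child. This child has weight $s'=ax+by$ and minority proportion $r'=by/s'$. With $h=s'/s$, the Gini gain is the decrease in $\sum ab/s$, namely
$$
g=\frac{a^2b^2}{s^3}\,\frac{(x-y)^2}{h(1-h)}=\frac{s'(r'-r)^2}{1-h}\ \ge\ s'(r'-r)^2. \tag{1}
$$

### 2.1 Behavior of RF in the HDLSS Asymptotic Regime

Fix $0<\zeta<\alpha$ and $0<\delta\le1$. Our separation condition is the following.

**(B1)** There are a set $J$ of at least $D^{1-\zeta}$ coordinates and half-lines $H_d$ such that $F_{1d}(H_d)-F_{2d}(H_d)\ge\delta$ for all $d\in J$.

The informative coordinates may thus form a vanishing fraction of all coordinates. The next lemma shows that (B1) is weaker than conditions (A1) and (A3) of Roy et al. (2020) for blocks of size one. Let $\gamma$ be continuous and increasing with $\gamma(0)=0$. For independent $X,X'\sim F_{1d}$ and $Y,Y'\sim F_{2d}$, define
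$$
\mathcal E_d=E\{2\gamma(|X-Y|^2)-\gamma(|X-X'|^2)-\gamma(|Y-Y'|^2)\}.
$$

**Lemma 2.1.** *Suppose that the three $\gamma$-terms above have uniformly bounded second moments and that $\liminf_D D^{-1}\sum_d\mathcal E_d>0$. Then there is a $\delta>0$ such that, for every $\zeta>0$, (B1) holds for all large $D$.*

Under (B1), define
$$
S(\mathbf z)=|J|^{-1}\sum_{d\in J}\mathbb I\{z_d\in H_d\},\qquad v_D=\max_{j=1,2}\operatorname{Var}_{F_j}(S),\qquad \kappa=\frac\delta8,\qquad \beta=\frac{\kappa^2}{480}.
$$
Call a training point from $F_j$ *atypical* if its label is flipped or if $|S(\mathbf U_i)-E_{F_j}S|>\delta/4$. Let $\Omega$ be the total weight of the atypical points. The forest does not know $S$. Still, the existence of $S$ forces the first few splits of a tree to nearly separate the labels.

**Lemma 2.2.** *Assume (B1) and let $D$ be large. With probability at least $1-D^{-2}$, the following holds for every $0<\tau\le1$. The tree can be pruned to at most $(2\kappa\tau)^{-2}$ splits so that the minority weights $b_v$ of the terminal nodes satisfy*
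$$
\sum_v b_v\le N\tau^{8\beta}+\Omega/\kappa .
$$

The view of tree growing as boosting is due to Kearns and Mansour (1999). Their size bound for the Gini criterion is exponential in the reciprocal of the target error, so we prove directly the polynomial rate needed here. The next lemma controls the rest of the tree, and needs no assumption beyond the absence of ties in the data.

**Lemma 2.3.** *The subtree below any node has at most $13\,b\log s$ splits.*

These two lemmas lead to our first result.

**Theorem 2.4.** *Under (B1), there is a constant $C=C(\alpha,\zeta,\delta)$ such that, for every $M\ge1$,*
$$
R_D\le C\,(n^{-2\beta}+v_D+\eta)\log n\,\log D .
$$
*In particular, RF is perfect if $n\ge(\log D)^{1/\beta}$ and $(v_D+\eta)\log^2D\to0$.*

No moment or tail condition is involved. The quantity $v_D$ is an average of covariances, like the one in condition (A2) of Roy et al. (2020). The requirement $v_D\log^2D\to0$ holds, for instance, if the coordinates are $\rho$-mixing at a polynomial rate in some order.

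## 3 LOGARITHMIC SAMPLE SIZE AND NOISY LABELS

Because of its logarithmic factors, Theorem 2.4 says nothing when $n$ is of order $\log D$, or when $\eta>0$ is fixed. To remove these factors, we add two conditions. The constants $D_0$ and $K\geq 1$ below do not depend on $D$.

**(B2)** The coordinates can be partitioned into blocks of size at most $D_0$ that are mutually independent under both $F_1$ and $F_2$.

**(B3)** For at least $D^{1-\zeta}$ coordinates $d$, the functions $F_{1d}$ and $F_{2d}$ vanish at the same points, and
$$
\frac{F_{jd}(u)}{F_{jd}(t)}\ge\frac1K\left\{\frac{F_{j'd}(u)}{F_{j'd}(t)}\right\}^{K}
\quad\text{for } j\ne j' \text{ and all } u<t \text{ with } F_{jd}(t)>0 .
$$

The blocks are unknown to the forest. Condition (B3) compares the lower tails of the two marginals, and any coordinate with $F_{1d}=F_{2d}$ satisfies it. It also holds for positive densities $f_{jd}$ if $f_{1d}/F_{1d}$ and $f_{2d}/F_{2d}$ are within a constant factor of each other on $(-\infty,0]$. To see this, integrate these two functions from $u$ to $t$. Hence any fixed pair of Gaussian laws, or of Cauchy laws, is allowed.

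**Lemma 3.1.** *Assume (B2), (B3) and $N\le D^{1-\alpha}$. There is a constant $C$ such that, with probability $1-O(D^{-2})$, the subtree below every node has at most $1+C\sqrt{ab}/\log D$ splits. This holds for any $\eta$.*

The next lemma shows that the vote is nearly constant within each class. It plays the part of the correlation term in the strength–correlation bound of Breiman (2001).

**Lemma 3.2.** *Assume (B2). For $\mathbf Z\sim F_j$, conditionally on the labeled training sample,*
$$
\operatorname{Var}\{V(\mathbf Z)\}\le\frac{D_0\,mN\log N}{2D}.
$$

We can now state the main result.

**Theorem 3.3.** *Assume (B1)–(B3). There are positive constants $C$, $C_0$ and $\eta_0$, depending only on $\alpha,\zeta,\delta,D_0$ and $K$, with the following property. Suppose that $D\to\infty$ with*
$$
n\ge C_0\log D,\qquad n\log n=o(D^{1-\alpha}),\qquad \eta\le\eta_0 .
$$

*(a) With probability tending to one, a single tree satisfies $\max_j e_j\le C\{(\log D/n)^\beta+\sqrt\eta\}$.*

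*(b) If $M\to\infty$, then $R_D\to0$.*

*(c) If $M/\log n\to\infty$, then with probability tending to one RF reproduces every training label, including the flipped ones.*

*(d) Suppose that at least $\eta_1n$ labels of class $j$ are flipped, for a fixed $\eta_1>0$. Then there is a $c>0$ such that a single tree has $e_j\ge c$ with probability tending to one.*

Parts (b)–(d) show that overfitting is benign for the forest in this setting, although it is not benign for its trees. For clean labels, Theorem 2.4 covers the larger sample sizes.

**Corollary 3.4.** *Assume (B1)–(B3), $\eta=0$ and $M\to\infty$. Then RF is perfect whenever $C_0\log D\le n\le D/2$.*

Example 1 satisfies (B1)–(B3) with $D_0=1$, so this applies to it.

## 4 SMALLER SAMPLE SIZES

Now suppose that the labels are clean, and that the coordinates are i.i.d. with a fixed continuous law $G_j$ under $F_j$. When $n$ is small, some candidate at the root separates the in-bag points by chance. This is the mechanism noted in arXiv:2612.41815. We determine its effect on the vote of a large forest.

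Let $\nu_1$ and $\nu_2$ be the numbers of distinct in-bag points from the two classes. Draw $\nu_1$ values from $G_1$ and $\nu_2$ values from $G_2$, conditioned on the two groups being separable by a threshold. Let $\widehat H$ be the half-line that contains the first group and ends at the midpoint of the gap. Put $\widehat H=\mathbb R$ if $\nu_2=0$, and $\widehat H=\emptyset$ if $\nu_1=0$. Define $p_j(n)=E\{G_j(\widehat H)\}$.

**Theorem 4.1.** *In the above setting, let $D\to\infty$ and $M\to\infty$ with $4^n=o(m)$. The sample size may be fixed.*

*(a) If $\mathbf Z\sim F_j$, the fraction of trees voting for class 1 is $p_j(n)+o_P(1)$.*

*(b) If all half-lines $H$ that maximize $G_1(H)G_2(H^c)$ have the same value $G_j(H)=p_j^*$, then $p_j(n)\to p_j^*$ as $n\to\infty$.*

*(c) Let $G_j=N(0,\sigma_j^2)$ with $\sigma_1>\sigma_2>0$. There is an $n_0$ such that, for $n\ge n_0$, RF assigns a test point from either class to class 2 with probability tending to one. Hence $R_D\to1/2$.*

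The populations in (c) satisfy (B1)–(B3). With the default $m$, the error of RF on them therefore tends to $1/2$ for $n_0\le n\le\frac15\log_2D$, and to $0$ for $C_0\log D\le n\le D/2$. On the same populations, gSAVG with blocks of size one is perfect with $n=2$.

## 5 CONCLUDING REMARKS

Under (B1)–(B3), a sample size of order $\log D$ guarantees perfect classification by Breiman's forest, and no smaller order gives this guarantee. For $n\log n=o(D^{1-\alpha})$, the guarantee survives a small fixed fraction of adversarial labels.

The constants in our proofs are large. They do not predict error rates at $D=1000$, and we have not located the exact constant in the transition. We do not know whether (B3) can be dropped from Theorem 3.3. Populations with identical marginals, such as Examples 2 and 3 of Roy et al. (2020), are outside our results.

## References

Arnould, L., Boyer, C. and Scornet, E. (2023). Is interpolation benign for random forest regression? *AISTATS*. arXiv:2202.03688.

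arXiv:2612.41815. Asymptotic properties and bias-corrected oblique extensions of random forests in high-dimension, low-sample-size settings.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1987). Occam's razor. *Inform. Process. Lett.*, 24, 377–380.

Breiman, L. (2001). Random forests. *Machine Learning*, 45, 5–32.

Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, 96, 469–478.

Chatterji, N. S. and Long, P. M. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *J. Mach. Learn. Res.*, 22.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.*, 50, 3415–3438.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B*, 67, 427–444.

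Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *J. Comput. System Sci.*, 58, 109–128.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.*, 119, 525–537.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Roy, S., Sarkar, S. and Dutta, S. (2020). On a generalization of the average distance classifier. arXiv:2001.02430.

Roy, S., Sarkar, S., Dutta, S. and Ghosh, A. K. (2022). On generalizations of some distance based classifiers for HDLSS data. *J. Mach. Learn. Res.*, 23.

Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.*, 43, 1716–1741.

Wyner, A. J., Olson, M., Bleich, J. and Mease, D. (2017). Explaining the success of AdaBoost and random forests as interpolating classifiers. *J. Mach. Learn. Res.*, 18.

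## SUPPLEMENTARY MATERIAL

Write $L=\log D$. The constants $c$ and $C$ may change from line to line. Almost surely, the training values in each coordinate are distinct.

Let $\Theta$ denote the randomness of one tree. It consists of the weights and of an independent candidate list for each position in an infinite binary tree. A tree has fewer than $N$ splits. If the nodes are split one at a time, the list at the current node is independent of everything used earlier. Union bounds give two facts, conditionally on the labeled data and the weights.

**(P1)** Suppose that each node of some kind determines a set of at least $\pi D$ coordinates. The probability that the list at some split node of this kind misses its set is at most $Ne^{-\pi m}$.

**(P2)** The probability that the tree splits on a given coordinate is at most $Nm/D$.

We also use the Efron–Stein inequality. For a function $f$ of independent variables, it states that $\operatorname{Var}f\le\frac12\sum_iE(f-f^{(i)})^2$, where $f^{(i)}$ is obtained by resampling the $i$-th variable.

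### A.1 Proof of Lemma 2.1

Let $C_1$ bound the second moments, and put $k_d=\sup_t|F_{1d}(t)-F_{2d}(t)|$. Replacing $\gamma$ by $\gamma_A=\min(\gamma,A)$ lowers $\mathcal E_d$ by at most $2C_1/A$. The truncated quantity equals
$$
-\iint\gamma_A(|u-t|^2)\,d(F_{1d}-F_{2d})(u)\,d(F_{1d}-F_{2d})(t).
$$
As a function of $u$, the integrand has total variation at most $2A$. Integration by parts bounds the inner integral by $2Ak_d$ in absolute value. Hence $\mathcal E_d\le4Ak_d+2C_1/A$.

Taking $A$ large gives $D^{-1}\sum_dk_d\ge2\delta$ for some $\delta>0$ and all large $D$. Since $k_d\le1$, at least $\delta D$ coordinates have $k_d\ge\delta$. For these, the supremum is attained by continuity. ∎

### A.2 Two Inequalities for a Split

Let $a_c$ and $b_c$ be the weights that child $c$ receives from the majority and minority labels of its parent. Call a split *useful* if $(x-y)^2\ge4\kappa^2h(1-h)$. Put $\theta=4\beta=\kappa^2/120$. The potential $\sqrt{ab}$ below is the one introduced by Kearns and Mansour (1999).

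**Lemma A.1.** *(i) Every split satisfies $\sqrt{ab}-\sum_c\sqrt{a_cb_c}\ge g/(4\sqrt r)$.*

*(ii) A useful split satisfies $g\ge\kappa^2b^2/s$ and $\sum_c(a_cb_c)^{1/2-\theta}\le(ab)^{1/2-\theta}$.*

*Proof.* Write $\bar x=1-x$, $\bar y=1-y$ and
$$
\Delta=1-\sqrt{xy}-\sqrt{\bar x\bar y}=\tfrac12(\sqrt x-\sqrt y)^2+\tfrac12(\sqrt{\bar x}-\sqrt{\bar y})^2 .
$$

(i) Since $h=(1-r)x+ry\ge r(x+y)$, we have
$$
(\sqrt x-\sqrt y)^2\ge\frac{(x-y)^2}{2(x+y)}\ge\frac{r(x-y)^2}{2h}.
$$
The same holds for $\bar x,\bar y$ with $1-h$ in place of $h$. By (1),
$$
\Delta\ge\frac{r(x-y)^2}{4h(1-h)}=\frac{g}{4sr(1-r)^2}.
$$
Multiplying by $\sqrt{ab}=s\sqrt{r(1-r)}$ proves (i).

(ii) The bound on $g$ follows from (1) and $a\ge s/2$. For the second claim, interchange the children if necessary so that $x\le1/2$. By concavity, $h(1-h)\ge(1-r)x\bar x\ge x/4$. Thus $(x-y)^2\ge\kappa^2x$. We claim that
$$
(xy)^{1/3}\le18\Delta/\kappa^2. \tag{2}
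$$
This is trivial if $x=0$. If $x>0$ and $y\le4x$, then $\Delta\ge(x-y)^2/(18x)\ge\kappa^2/18$, which gives (2). If $y>4x$, then $\Delta\ge y/8$ and $x\le y^2/\kappa^2$. So $(xy)^{1/3}\le\kappa^{-2/3}y$, which again gives (2).

Hölder's inequality with weights $1-6\theta$ and $6\theta$ now yields
$$
(xy)^{1/2-\theta}+(\bar x\bar y)^{1/2-\theta}\le(1-\Delta)^{1-6\theta}\,(1+18\Delta/\kappa^2)^{6\theta}\le \exp\{-\Delta(1-6\theta-108\theta/\kappa^2)\}.
$$
The last expression is at most $1$, because $6\theta\le0.05$ and $108\theta/\kappa^2=0.9$. ∎

### A.3 Proof of Lemma 2.2

Consider an impure node whose atypical points have weight $\omega\le\kappa b$. We have $0\le S\le1$ and $E_{F_1}S-E_{F_2}S\ge\delta$. So the weighted mean of $S$ over the points labeled 1 exceeds that over the points labeled 2 by at least $\delta/2-\omega/b\ge2\kappa$.

This difference is the average, over $d\in J$, of the difference between the weighted fractions of the two labels that fall in $H_d$. Hence at least $\kappa|J|$ coordinates offer a cut with $|x-y|\ge\kappa$. If one of them is a candidate, the chosen split is useful, by (1) and $h(1-h)\le1/4$. By (P1), all such nodes have useful splits, except with probability $N\exp(-\kappa mD^{-\zeta})\le D^{-2}$.

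On this event, prune each branch at the first node with $b\le\tau N$ or $\omega>\kappa b$. Every retained split is useful, and has gain at least $\kappa^2\tau^2N$ by Lemma A.1(ii). The gains add up to at most $N/4$. This proves the bound on the number of splits.

The terminal nodes with $\omega>\kappa b$ have total minority weight at most $\Omega/\kappa$. Each other terminal node satisfies $b_v\le(\tau N)^{2\theta}(a_vb_v)^{1/2-\theta}$. Lemma A.1(ii) gives $\sum_v(a_vb_v)^{1/2-\theta}\le N^{1-2\theta}$. So these nodes contribute at most $N\tau^{2\theta}=N\tau^{8\beta}$. ∎

### A.4 Proof of Lemma 2.3

We first show that every impure node has $g\ge r/12$. Take any candidate coordinate. Let the leftmost minority point have weight $w\ge1$, and let $p$ be the weight to its left.

If $p\ge w/(4r)$, the cut just before this point has gain at least $pr^2\ge r/4$. Otherwise, cut just after it. Then $s'=p+w\le3w/(4r)$ and $s'(r'-r)=w-r(p+w)\ge w/4$. In particular $r'\neq r$, so both children are nonempty. By (1), the gain is at least $wr/12$.

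We now use induction from the leaves, where the claim is trivial. The minority weight of child $c$ is at most $b_c$, so its subtree has at most $13b_c\log s_c$ splits, where $s_c=a_c+b_c$. It is therefore enough to show that
$$
\sum_cb_c\log(s/s_c)\ge1/13 .
$$
If both $b_c$ are positive, the smaller child contributes at least $\log2$. Otherwise one child has weight $p$ and no minority point, and (1) gives $g=rbp/(s-p)$. Hence $p/(s-p)\ge1/(12b)$. The sum is then at least $b\log\{1+1/(12b)\}\ge b/(12b+1)\ge1/13$. ∎

### A.5 The Error of a Small Tree

The following is an Occam bound in the sense of Blumer et al. (1987). Let $\xi_j(A)$ be the number of distinct in-bag points from $F_j$ that lie in $A$.

**Lemma A.2.** *Fix $\lambda>0$ and let $D\geq8$. With probability $1-O(D^{-2})$, the following hold for $j=1,2$ and every union $A$ of leaves of any tree with $T\le N$ splits:*
$$
\nu_jF_j(A)\le2\xi_j(A)+13(T+1)L, \tag{3}
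$$
$$
\lambda\,\xi_j(A)\le e^\lambda\nu_j\{F_j(A)+1/D\}+6(T+1)L. \tag{4}
$$

*Proof.* Condition on the weights and fix $j$. Divide each coordinate axis into $D^2$ intervals of equal $F_{jd}$-probability. Describe $A$ by the shape of the tree, its split coordinates, the intervals that contain its thresholds, and the selected leaves. For given $T$, there are at most $4^TD^{3T}2^{T+1}\le D^{4(T+1)}$ descriptions.

A description determines membership in $A$ outside $T$ slabs, each of probability $D^{-2}$. It therefore gives fixed sets $A^-\subseteq A\subseteq A^+$ with $F_j(A^+\setminus A^-)\le1/D$.

For $\xi\sim\mathrm{Bin}(\nu,p)$, both $\exp(\nu p/2-\xi)$ and $\exp(\lambda\xi-e^\lambda\nu p)$ have mean at most one. Apply Markov's inequality at level $D^{6(T+1)}$, using the first variable for $A^-$ and the second for $A^+$. Summing over descriptions and over $T$ completes the proof. ∎

Since $E\nu_j\ge0.63n$, the bounded differences inequality gives $P(\nu_j<n/2)\le e^{-n/60}$. A tree fits all its in-bag labels. So, if $A$ is the union of the leaves not labeled $j$, then $\xi_j(A)$ is the number of flipped in-bag points from $F_j$. This is at most $\eta N$. By (3), except with probability $O(D^{-2})+2e^{-n/60}$,
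$$
\max_je_j\le8\eta+26(T+1)L/n. \tag{5}
$$

### A.6 Proof of Theorem 2.4

By adjusting $C$, we may assume that $D$ is large. Apply Lemma 2.2 with $\tau=N^{-1/4}$, and apply Lemma 2.3 to each terminal node. With probability at least $1-D^{-2}$,
$$
T\le C\sqrt N+13\,(N^{1-2\beta}+\Omega/\kappa)\log N .
$$
The atypical set is independent of the weights. Chebyshev's inequality therefore gives $E\Omega\le N(\eta+16v_D/\delta^2)$.

Substitute these bounds in (5) and take expectations. The exceptional events have probability $O(n^{-2\beta})$, so
$$
Ee_j\le C(n^{-2\beta}+v_D+\eta)\,L\log n.
$$
The forest errs only if at least half of its trees do. Hence $R_D\le2\max_jEe_j$ by Markov's inequality. ∎

### A.7 Proof of Lemma 3.1

We first show that a single coordinate has a fair chance of offering a large gain, whatever the labels are. Put $W=L/\sqrt{\log L}$.

**Lemma A.3.** *For every $\epsilon>0$ there is a $c=c(\epsilon,K)>0$ such that the following holds for all large $D$. Fix a set of training indices, with fixed labels and fixed integer weights in $[1,W]$, such that $r\ge L^{-4}$. Let the coordinate $d$ satisfy the condition in (B3). With probability at least $D^{-\epsilon}$, this coordinate offers either a cut with two pure children or a cut with gain at least $cL/\log(1/r)$.*

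*Proof.* We omit the index $d$. Let $c_0\le1/8$ be a small constant, and put $k=\lceil c_0L/\log(1/r)\rceil$. Since $\log2\le\log(1/r)\le4\log L$, for large $D$ we have
$$
k\le2c_0L/\log(1/r)\le L/2 .
$$

*Case 1: $b\le k$.* Choose $u$ with $\max_jF_j(u)=r$. Letting $t\to\infty$ in (B3) gives $\min_jF_j(u)\ge r^K/K$. Also, $(1-r)^a\ge4^{-ra}\ge4^{-b}$. So all minority points lie below $u$, and all majority points lie above it, with probability at least
$$
\{r^K/(4K)\}^k\ge\exp(-C_Kc_0L).
$$

In the remaining cases, $b>k$. Let $\mu(t)$ and $\mu_b(t)$ be the expected total weight and the expected minority weight in $(-\infty,t]$. Each of the corresponding random weights has variance at most $W$ times its mean. Put $\Lambda=L/r^2$. If $s>\Lambda$, choose $t$ with $\mu(t)=\Lambda$. Otherwise, put $t=\infty$.

*Case 2: $b>k$, $t<\infty$ and $\mu_b(t)<r\Lambda/2$.* We have $r\Lambda\ge2L$ and $W=o(L)$. By Chebyshev's inequality, with probability at least $1/2$, the weight $s'$ below $t$ lies in $[7\Lambda/8,9\Lambda/8]$ and its minority part is at most $5r\Lambda/8$. Then $s'(r-r')\ge r\Lambda/4$. By (1), the cut at $t$ has gain at least $r^2\Lambda/18=L/18$.

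*Case 3: $b>k$, and either $t=\infty$ or $\mu_b(t)\ge r\Lambda/2$.* The minority weight below $t$ is at least $k$ with probability at least $1/2$. This is certain if $t=\infty$. Otherwise, it follows from Chebyshev's inequality and $\mu_b(t)\ge L\ge2k$.

Choose $u<t$ with $\mu(u)=k/8$. The function $\mu$ is a nonnegative combination of $F_1$ and $F_2$, and $\mu(t)\le\Lambda$. Hence $F_j(u)/F_j(t)\ge k/(8\Lambda)$ for at least one $j$. By (B3), both ratios are at least
$$
q=K^{-1}\{k/(8\Lambda)\}^K .
$$
Condition on the set of minority points below $t$, and select at most $k$ of them with total weight at least $k$. They all lie below $u$ with conditional probability at least $q^k$. Independently, the majority weight below $u$ is at most $k/4$ with probability at least $1/2$, by Markov's inequality.

Thus, with probability at least $q^k/4$, the cut at $u$ has $s'\ge k$ and $r'\ge4/5$. Its gain is then at least $0.09k$. Finally, $8\Lambda/k\le8/(c_0r^3)$, so that
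$$
k\log(1/q)\le C_K\,c_0\log(1/c_0)\,L .
$$
A small enough $c_0$ makes the probability at least $D^{-\epsilon}$ in all three cases. ∎

We next make this uniform over the nodes, which depend on the data. Since $P(w_i\ge l)\le1/l!$, all weights are at most $W$ except with probability $O(D^{-2})$. Condition on such weights, and put $\epsilon=(\alpha-\zeta)/2$.

Choose at least $D^{1-\zeta}/D_0$ coordinates that satisfy the condition in (B3) and belong to different blocks. The corresponding data columns are independent. Fix a labeled subset of the in-bag indices with $r\ge L^{-4}$. By Chernoff's bound, at least $D^{1-\alpha+\epsilon}/(2D_0)$ of these columns offer a cut as in Lemma A.3, except with probability $\exp\{-D^{1-\alpha+\epsilon}/(8D_0)\}$.

There are at most $3^N$ labeled subsets, and $N\le D^{1-\alpha}$. So this holds for all of them at once, with probability $1-O(D^{-2})$. In particular, it holds however the labels were flipped. By (P1), with probability $1-O(D^{-2})$, every node with $r\ge L^{-4}$ either has two pure children or has gain at least $cL/\log(1/r)$.

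Work on this event, and start from a node with label weights $a$ and $b$. Follow each branch until it reaches a node that is pure, has two pure children, or has $r<L^{-4}$. By Lemma A.1(i) and the inequality $\sqrt r\log(1/r)\le1$, each split passed on the way lowers $\sum_v\sqrt{a_vb_v}$ by at least $cL/4$. Hence there are $T'\le4\sqrt{ab}/(cL)$ such splits, and $T'+1$ end nodes.

By Lemma 2.3, an end node $v$ with $r_v<L^{-4}$ accounts for at most
$$
13b_vL\le13L\sqrt{2r_v}\sqrt{a_vb_v}\le19\sqrt{a_vb_v}/L
$$
further splits. Every other end node accounts for at most one. Since $\sum_v\sqrt{a_vb_v}\le\sqrt{ab}$, the total is at most $2T'+1+19\sqrt{ab}/L$. ∎

### A.8 Proof of Lemma 3.2

Fix the labeled training sample. For a block $B$, let $\mathbf Z^B$ be $\mathbf Z$ with that block resampled. Let $q_B$ be the probability, over $\Theta$, that $\mathbf Z$ and $\mathbf Z^B$ fall in different leaves. Then $|V(\mathbf Z)-V(\mathbf Z^B)|\le q_B$, and $q_B\le D_0Nm/D$ by (P2).

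We show that $\sum_BEq_B\le\log N$. This is a product space version of the standard bound on the total influence of a decision tree (see O'Donnell, 2014). Fix $\Theta$. Each leaf $\ell$ is a product of sets $\ell_B$ over the blocks, so
$$
\sum_BP(\mathbf Z\in\ell,\ \mathbf Z^B\notin\ell)=F_j(\ell)\sum_B\{1-P(\mathbf Z_B\in\ell_B)\}\le F_j(\ell)\log\frac1{F_j(\ell)} .
$$
Summing over the leaves gives the entropy of a distribution on at most $N$ points, which is at most $\log N$. The Efron–Stein inequality now bounds the variance by $\frac12\sum_BEq_B^2\le D_0Nm\log N/(2D)$. ∎

### A.9 Proofs of Theorem 3.3 and Corollary 3.4

Take $C_0\ge1$. For large $D$, we have $N\le D^{1-\alpha}$.

(a) By (B2), $v_D\le D_0/|J|$. Hence $Nv_D\le D_0D^{\zeta-\alpha}\to0$. By Chebyshev's inequality and a union bound, with probability tending to one the only atypical points are the flipped ones. Given the data, their total weight is binomial with mean at most $\eta N$. So $\Omega/N\le\eta+N^{-1/3}$ with probability tending to one.

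Apply Lemma 2.2 with $\tau=(L/N)^{1/4}$, and apply Lemma 3.1 to each terminal node. The Cauchy–Schwarz inequality gives $\sum_v\sqrt{a_vb_v}\le(N\sum_vb_v)^{1/2}$. Thus, with probability tending to one,
$$
\frac{(T+1)L}{N}\le C\Big(\frac LN\Big)^{1/2}+C\Big\{\Big(\frac LN\Big)^{2\beta}+\frac\Omega N\Big\}^{1/2}\le C\Big\{\Big(\frac Ln\Big)^\beta+\sqrt\eta\Big\}. \tag{6}
$$
Together with (5), this proves (a).

(b) Choose $C_0$ and $\eta_0$ so that the bound in (a) is at most $1/8$. Then $P(e_j>1/8)\to0$. By Markov's inequality, the training sample satisfies $E_\Theta e_j\le1/4$ for both $j$, with probability tending to one.

Fix such a sample and let $\mathbf Z\sim F_j$. The probability over $\Theta$ that a tree misclassifies $\mathbf Z$ is $1-V(\mathbf Z)$ if $j=1$, and $V(\mathbf Z)$ if $j=2$. Its mean is at most $1/4$. By Lemma 3.2 and Chebyshev's inequality, it exceeds $3/8$ with probability at most $32D_0mN\log N/D$, which tends to zero. When it is at most $3/8$, Hoeffding's inequality shows that the forest errs with probability at most $e^{-M/32}$.

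(c) A training point is in-bag for a given tree with probability at least $0.63$, and that tree then reproduces its label. By Hoeffding's inequality, every point is in-bag for more than half of the trees, except with probability $Ne^{-M/30}$.

(d) Let $A$ be the union of the leaves not labeled $j$. By the bounded differences inequality, $\xi_j(A)\ge\eta_1n/2$ with probability tending to one. By (6), $(T+1)L\le C_1n$ for a constant $C_1$, also with probability tending to one. Now use (4) with $\lambda=2(6C_1+1)/\eta_1$. Since $\nu_j\le n$, it gives $e_j\ge e^{-\lambda}-1/D$. ∎

For Corollary 3.4, use part (b) along those $D$ for which $n\le L^{1/\beta}$. Along the others, use Theorem 2.4 together with $v_D\le D_0D^{\zeta-1}$. ∎

### A.10 Proof of Theorem 4.1

(a) Choose $t$ at which the two distribution functions add up to one. One of the two half-lines $H$ ending at $t$ has $G_1(H)=G_2(H^c)\ge1/2$. So, if $\nu_1,\nu_2\ge1$, each column separates the two in-bag groups with probability at least $4^{-n}$.

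Some candidate at the root therefore separates them, except with probability $\exp(-m4^{-n})\to0$. The first such candidate is chosen, and both children are leaves. Its in-bag values have the conditional law used to define $\widehat H$. Hence $EV(\mathbf Z)=p_j(n)+o(1)$, where the expectation is over the training sample and $\mathbf Z$.

Now resample coordinate $d$ of the training points and of $\mathbf Z$. Let $q_d$ and $q_d'$ be the probabilities over $\Theta$ that the tree splits on $d$, before and after resampling. For a given $\Theta$, if neither tree splits on $d$, then the two trees coincide, by induction from the root. They also cast the same vote. So $V(\mathbf Z)$ changes by at most $q_d+q_d'$.

We have $q_d\le Nm/D$ by (P2), and $\sum_dq_d\le N$. The Efron–Stein inequality gives
$$
\operatorname{Var}\{V(\mathbf Z)\}\le2\sum_dEq_d^2\le2N^2m/D .
$$
This tends to zero because $N=O(\log D)$. As $M\to\infty$, the fraction of votes for class 1 differs from $V(\mathbf Z)$ by $o_P(1)$.

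(b) Put $\phi(H)=G_1(H)G_2(H^c)$, and let $\phi^*\ge1/4$ be its maximum over half-lines. Fix $\nu_1,\nu_2\ge1$ and $0<\epsilon<1/4$. The two groups are separable with probability at least $(\phi^*)^{\max(\nu_1,\nu_2)}$.

When they are separable, let $H^-\subseteq\widehat H\subseteq H^+$ be the half-lines that end at the two observations adjacent to the gap. There are two orientations, and at most $n$ choices for the observation at the end of $H^+$. Conditioning on its value gives
$$
P\{\text{separable and }\phi(H^+)\le\phi^*-\epsilon\}\le2n(\phi^*-\epsilon)^{\min(\nu_1,\nu_2)-1}.
$$
The same bound holds for $H^-$.

Both $\nu_1/n$ and $\nu_2/n$ converge in probability to $1-e^{-1}$. So, under the conditional law, $\phi(H^\pm)\to\phi^*$ in probability. The pairs $(G_1(H),G_2(H))$ form a compact set as $H$ ranges over the half-lines, $\emptyset$ and $\mathbb R$. It follows that $G_j(H^\pm)\to p_j^*$, and hence $G_j(\widehat H)\to p_j^*$, in probability. Bounded convergence proves (b).

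(c) Let $\Phi$ be the standard normal distribution function. For $H=(-\infty,t]$, we have $\phi(H)=\Phi(t/\sigma_1)\Phi(-t/\sigma_2)$. This function is strictly log-concave, and its derivative at $0$ is negative. So it has a unique maximizer $t^*$, and $t^*<0$.

By symmetry, the only other maximizing half-line is the reflection of this one, and it has the same probabilities. Part (b) thus gives $p_j(n)\to\Phi(t^*/\sigma_j)<1/2$ for both $j$. Hence there is an $n_0$ with $\sup_{n\ge n_0}\max_jp_j(n)<1/2$, and the claim follows from (a). ∎
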